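# Causal Bounds from Three Pairwise Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument $A$, an exposure $B$ and an outcome $C$ are often observed only in pairs. Ramsahai (2007) bounded the causal effect of $B$ on $C$ from $P(B\,|\,A)$, $P(C\,|\,A)$ and $P(C,B)$, and set aside the case where the third table is $P(C\,|\,B)$. We study how far these results can be taken when, as there, the distribution of $A$ is not supplied. For binary $B$ and $C$ we give sharp bounds for either form of the third table. The earlier interval can have width arbitrarily close to 1, the width obtained with no instrument, when the same tables identify the effect exactly.

Beyond the binary case, bounds no longer describe what the data say. For a binary outcome and third table $P(C\,|\,B)$, the possible effects always form an interval if and only if $A$ or $B$ is binary. For a binary exposure, with sufficiently many values of $A$ and $C$, they can form any finite union of closed intervals in $(-1/2,1/2)$ with algebraic endpoints. Testing the model is then complete for the existential theory of the reals, although it takes polynomial time if $P(A)$ is given. Universality and completeness also hold for a binary outcome, with sufficiently many values of $A$ and $B$.

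## 1 Introduction

Evidence about a causal question usually comes from several studies. In Mendelian randomisation, one study relates a genotype $A$ to an exposure $B$, a second relates $A$ to a disease $C$, and a conventional cohort relates $B$ to $C$. An unobserved confounder $U$ prevents us from reading the third association causally. If $A$ is an instrument, the three tables together still restrict the effect. The values they allow form its *identified set*, and the extremes of that set are the *sharp bounds*.

For trivariate data these sets are well understood. The bounds of Robins (1989) and Manski (1990) were sharpened by Balke and Pearl (1997), and Dawid (2003) obtained the sharp bounds from a convex hull. Richardson and Robins (2014) allowed any finite instrument, and Song et al. (2024) allowed all three variables to be categorical. Boushehrian et al. (2026) showed that the number of linear terms in the sharp bounds grows exponentially with the number of outcome values. In all this work the identified set is an interval with piecewise linear endpoints.

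Ramsahai (2007) applied the convex hull method to $P(B\,|\,A)$ and $P(C\,|\,A)$ for binary variables; Trane and Kang (2022) examine the resulting bounds in genetic studies. In his §6.2 he added $P(C,B)$, obtained 37 inequalities for each bound, and found little gain in two trials. He excluded $P(C\,|\,B)$ because it is not an average over $U$ of the corresponding conditional quantity. Later, Lee (2019) expressed sharp bounds from unlinked samples as linear programs, under conditions on which variables are observed together. Duarte et al. (2024) reduced general discrete problems to polynomial programs.

We show that the three-table bounds can be improved by the largest possible amount in the binary case, where we also solve the excluded problem (§3). We then show that a ternary instrument and a ternary exposure can refute a zero effect while allowing both signs (§4). Our main lower bound (§5) is that three tables can encode any compact system of rational polynomial equations, even if $B$ or $C$ is binary. Hence no list of linear inequalities, of any length, gives the sharp bounds in general. Nor does any formula in radicals.

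Theorems of this kind go back to Mnëv (1988). The closest one for tables is due to De Loera and Onn (2006), who represent every rational polytope by three-way tables with given two-way margins. Real algebraic hardness is also known for general languages of causal reasoning (van der Zander et al., 2023) and for identification in linear structural models (Dörfler et al., 2024). Here the graph is the ordinary instrumental graph, and all the nonlinearity comes from one unreported margin.

## 2 Model

Let $A$, $B$ and $C$ each take finitely many values, at least two. We call the values of $A$ *arms* and those of $B$ *levels*. We assume

$$A\perp\!\!\!\perp U,\qquad C\perp\!\!\!\perp A\mid(B,U),\qquad P(C=c\,\|\,B=b)=E\,P(C=c\mid B=b,U),$$

where $\|$ denotes intervention. The targets are

$$m_b=P(C=1\,\|\,B=b),\qquad \alpha=m_1-m_0 .$$

Given $U$, draw responses $Y_b$ independently from $P(C\mid B=b,U)$ and put $C=Y_B$. This changes none of the quantities above. Conversely, $Y=(Y_b)$ can serve as $U$. A model may therefore be specified by a law for $Y$, a kernel $P(B\mid A=a,Y)$ for each arm, and weights $\psi_a=P(A=a)$. Write

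$$\zeta_{cb.a}=P(C=c,B=b\mid A=a),\quad \theta_{ba}=\sum_c\zeta_{cb.a},\quad \gamma_{ca}=\sum_b\zeta_{cb.a},\quad \phi_{cb}=\sum_a\psi_a\zeta_{cb.a}.$$

The data are $\theta$, $\gamma$ and a third table, all without sampling error. In *joint form* the third table is $\phi$. In *conditional form* it is $\rho_{cb}=P(C=c\mid B=b)$, meaning that $\phi_{cb}=\rho_{cb}\sum_{c'}\phi_{c'b}$. A model is *compatible* if it reproduces the data.

The weights describe the population of the third study and are not given. We allow some to be zero, although all the compatible models constructed in our examples and lower bounds have positive weights. The compatible models form a compact semialgebraic set. Thus, for rational tables, the identified set for $\alpha$ is a finite union of closed intervals with algebraic endpoints. Points count as intervals throughout.

We use the weighted form of Hall's marriage theorem (Strassen, 1965), which Song et al. (2024) apply to this model.

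**Lemma 1.** *Fix the law of $Y$ and numbers $z_{cb}\ge0$ with total at most 1. Units can be assigned to levels, with randomisation and possibly leaving some unassigned, so that each cell $(c,b)$ receives mass $z_{cb}$, if and only if*

$$\sum_{(c,b)\in\mathcal E}z_{cb}\le P\{(Y_b,b)\in\mathcal E\text{ for some }b\}$$

*for every set $\mathcal E$ of cells.*

For binary $C$, only sets with at most one cell per level need checking, since otherwise the right side is 1.

For fixed $\psi$, compatibility is linear in the probabilities $P(Y=y,B=b\mid A=a)$. The identified set for $m=(m_b)$ is then a convex polytope. If $B$ is binary there are only $2|A||C|^2$ unknowns, so compatibility and sharp bounds can be computed in polynomial time. The same holds for trivariate data, and for $\theta$ and $\gamma$ alone.

## 3 Binary Exposure and Outcome

Let $B,C\in\{0,1\}$, with any number of arms. Abbreviate $\theta_a=\theta_{1a}$ and $\gamma_a=\gamma_{1a}$. The only unknown in the table of arm $a$ is $t_a=\zeta_{11.a}$. With $w=P(Y_0=Y_1=1)$, non-negativity and Lemma 1 amount to $w\le\gamma_a\le m_0+m_1-w$ and $l_a\le t_a\le u_a$, where

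$$
\begin{aligned}
l_a&=\max\{0,\ \theta_a+\gamma_a-1,\ \theta_a+m_1-1,\ \gamma_a-m_0,\ \tfrac12(\theta_a+\gamma_a-1+m_1-w)\},\\
u_a&=\min\{\theta_a,\ \gamma_a,\ m_1,\ \theta_a+\gamma_a-m_0,\ \tfrac12(\theta_a+\gamma_a-m_0+w)\}.
\end{aligned}\tag{1}
$$

Increasing $w$ can only widen these intervals. We therefore give it its largest permitted value,

$$w(m)=\min\{m_0,\ m_1,\ \min_a\gamma_a,\ m_0+m_1-\max_a\gamma_a\},$$

and regard $l_a$ and $u_a$ as functions of $m$. Let $\mathcal H$ be the polygon of $m\in[0,1]^2$ such that, for all $a$,

$$|m_0-\gamma_a|\le\theta_a,\qquad |m_1-\gamma_a|\le1-\theta_a,\qquad \gamma_a\le m_0+m_1\le1+\gamma_a. \tag{2}$$

If $\mathcal H$ is non-empty, let $m^-$ and $m^+$ minimise and maximise $\alpha$ on it.

The third table is reproduced exactly when $\psi\in\Psi$ and $\sum_a\psi_at_a=g(\psi)$. Here $\Psi$ is a polytope of probability vectors, and $\Psi$ and $g$ are as follows.

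| Third table | Equations defining $\Psi$ | $g(\psi)$ |
|---|---|---|
| joint | $\sum\psi_a\theta_a=\phi_{01}+\phi_{11}$ and $\sum\psi_a\gamma_a=\phi_{10}+\phi_{11}$ | $\phi_{11}$ |
| conditional | $\sum\psi_a\{\gamma_a-\rho_{10}(1-\theta_a)-\rho_{11}\theta_a\}=0$ | $\rho_{11}\sum\psi_a\theta_a$ |

Finally, define the polytope

$$\Psi^*=\Big\{\psi\in\Psi:\ \sum_a\psi_al_a(m^-)\le g(\psi)\le\sum_a\psi_au_a(m^+)\Big\}.$$

**Theorem 1.** *For binary $B$ and $C$, a compatible model exists if and only if $\mathcal H$ and $\Psi^*$ are non-empty. The identified set for $\alpha$ is then the interval with endpoints*

$$
\begin{aligned}
&\min_\psi\ \min\Big\{m_1-m_0:\ m\in\mathcal H,\ \sum_a\psi_au_a(m)\ge g(\psi)\Big\},\\
&\max_\psi\ \max\Big\{m_1-m_0:\ m\in\mathcal H,\ \sum_a\psi_al_a(m)\le g(\psi)\Big\},
\end{aligned}
$$

*where $\psi$ ranges over the vertices of $\Psi^*$.*

The proof is in Appendix A.

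The hull in Ramsahai (2007, §6.2) consists of mixtures of 32 deterministic configurations. Each specifies $Y_0$, $Y_1$, the exposure in each of two arms, and the arm that contributes to $\phi$. Mixing them allows that arm to depend on $U$. The resulting bounds are valid, but they do not use $A\perp\!\!\!\perp U$ in the third table. Two examples show what is lost.

### 3.1 Example 1

In both trials analysed in that paper, nobody in arm 1 is treated. Provided $\psi_2>0$, all treated subjects in the third table come from arm 2, so $t_1=0$ and $t_2=\rho_{11}\theta_2$. In both trials $\rho_{10}\ne\gamma_1$, which excludes $\psi_2=0$. Thus even the conditional third table recovers $\zeta$, and the sharp bounds are those of Balke and Pearl:

$$\rho_{11}\theta_2-\gamma_1\ \le\ \alpha\ \le\ \rho_{11}\theta_2+1-\theta_2-\gamma_1 .$$

Up to rounding in the published tables, the comparison is as follows.

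| Trial | Two tables | Three tables, convex hull | Three tables, sharp |
|---|---|---|---|
| Coronary prevention | $[0.384,\,0.853]$ | $[0.388,\,0.851]$ | $[0.392,\,0.780]$ |
| Vitamin A | $[-0.1974,\,0.0064]$ | $[-0.1974,\,0.0059]$ | $[-0.1946,\,0.0054]$ |

### 3.2 Example 2

For $0<p<1$, take $\theta_1=\theta_2=\gamma_2=1/2$, $\gamma_1=0$ and

$$(\phi_{00},\phi_{01},\phi_{10},\phi_{11})=\big(\tfrac12,\ \tfrac{1-p}2,\ 0,\ \tfrac p2\big).$$

These data force $\psi_2=p$, $t_1=0$, $t_2=1/2$ and $w=0$. Eq.(1) then gives $m_1=1/2$ and $m_0=0$. These values are attained when $Y_0=0$, $Y_1$ is a fair coin, $B=1-Y_1$ in arm 1 and $B=Y_1$ in arm 2. So $\alpha=1/2$ is identified.

However, the following point of the hull reproduces the tables with $\alpha=p-1/2$.

| Weight | $Y_0$ | $Y_1$ | $B$ in arm 1 | $B$ in arm 2 | Arm used for $\phi$ |
|---|---|---|---|---|---|
| $p/2$ | 0 | 1 | 0 | 1 | 2 |
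| $(1-p)/2$ | 1 | 0 | 1 | 0 | 1 |
| $p/2$ | 0 | 0 | 1 | 0 | 2 |
| $(1-p)/2$ | 0 | 0 | 0 | 1 | 1 |

The hull interval therefore has width at least $1-p$, and contains zero when $p\le 1/2$. On the other hand, every configuration satisfies $-\phi_{01}-\phi_{10}\le\alpha\le\phi_{00}+\phi_{11}$, so the hull interval never has width above 1. **The supremum of its excess width over the sharp interval is exactly 1.**

## 4 Gaps in the Identified Set

**Theorem 2.** *Let $C$ be binary and the third table conditional. The identified set for $\alpha$ is an interval for all compatible tables of given dimensions if and only if $A$ or $B$ is binary.*

*Proof.* Theorem 1 covers binary $B$. Suppose $A$ is binary, and put $\Delta_a=\gamma_{1a}-\sum_b\rho_{1b}\theta_{ba}$. Compatibility requires $\sum_a\psi_a\Delta_a=0$. Unless both $\Delta_a$ vanish, this determines $\psi$, and the identified set is convex. If both vanish, the unconfounded model with $\zeta_{cb.a}=\rho_{cb}\theta_{ba}$ is compatible for every $\psi$. The identified set is then a union of intervals with a common point.

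For the converse, take $(\rho_{10},\rho_{11},\rho_{12})=(9/11,\,9/11,\,1/24)$ and the following tables.

| $a$ | $8\theta_{0a}$ | $8\theta_{1a}$ | $8\theta_{2a}$ | $8\gamma_{1a}$ |
|---|---|---|---|---|
| 1 | 6 | 1 | 1 | 6 |
| 2 | 1 | 6 | 1 | 6 |
| 3 | 4 | 4 | 0 | 1 |

Write $z_a=\zeta_{12.a}\le1/8$. The three arms give, in turn,

$$m_0\ge\tfrac58-z_1,\qquad m_1\ge\tfrac58-z_2,\qquad m_0+m_1\le\tfrac98 .$$

In particular $|\alpha|\le1/8$. Arm 3 alone cannot produce $\rho$, so $\psi_1+\psi_2>0$. The risk at level 2 gives $\psi_1z_1+\psi_2z_2=(\psi_1+\psi_2)/192$, and hence $\min(z_1,z_2)\le1/192$. Therefore

$$|\alpha|=2\max(m_0,m_1)-(m_0+m_1)\ \ge\ 2\big(\tfrac58-\tfrac1{192}\big)-\tfrac98=\tfrac{11}{96}.$$

Now consider the model below, with $\psi=(1,23,1)/25$. Each triple in the last three columns lists the mass, in eighths, sent to levels 0, 1 and 2.

| $(Y_0,Y_1,Y_2)$ | Probability | Arm 1 | Arm 2 | Arm 3 |
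|---|---|---|---|---|
| $(0,1,1)$ | $4/8$ | $(2,1,1)$ | $(0,4,0)$ | $(4,0,0)$ |
| $(1,0,0)$ | $3/8$ | $(3,0,0)$ | $(1,1,1)$ | $(0,3,0)$ |
| $(1,1,0)$ | $1/8$ | $(1,0,0)$ | $(0,1,0)$ | $(0,1,0)$ |

It reproduces $\theta$ and $\gamma$, and its risks are $27/33$, $117/143$ and $1/24$, as required. It has $\alpha=1/8$. Exchanging arms 1 and 2 together with levels 0 and 1 preserves the data and gives $\alpha=-1/8$. The sharp bounds are thus $\pm1/8$, but every value with $|\alpha|<11/96$ is excluded.

For larger dimensions, repeat arm 3 and split level 2 into equal parts with the same risk. The argument is unchanged when $z_a$ is summed over the parts. ∎

## 5 General Tables

In §2 we noted that the identified set for rational tables is a finite union of closed intervals with algebraic endpoints. There is no further restriction on its shape.

**Theorem 3.** *The following hold for either form of the third table.*

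*(i) Let $S\subset(-1/2,1/2)$ be a finite union of closed intervals with algebraic endpoints. There are rational tables, with $B$ binary, for which the identified set for $\alpha$ is exactly $S$.*

*(ii) Let $S\subset(0,1)^d$ be compact and semialgebraic over $\mathbb Q$. There are rational tables, with $C$ binary, for which the identified set for $(m_0,\dots,m_{d-1})$ is exactly $S$.*

*The numbers of values of the other two variables depend on $S$.*

The proofs are in Appendices B–D. The unknown weights play the role of real variables. The third table imposes linear relations on the masses $\psi_a\zeta_{cb.a}$, so entries of $\zeta$ become ratios of linear forms. Inequalities like the instrumental inequality of Pearl (1995) then force chosen ratios to be equal, which encodes multiplication.

The range in (i) cannot be lengthened for a joint third table, since with binary $B$ that table alone confines $\alpha$ to an interval of length 1. In (ii), taking the points $((1-s)/2,(1+s)/2)$ gives the analogue of (i) on all of $(-1,1)$.

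As an application, let $S$ consist of the root of $z^5-10z+2$ in $(0,1/2)$. This polynomial is irreducible by Eisenstein's criterion and has exactly three real roots, so its Galois group is $S_5$. Rational tables can therefore identify the effect of a binary exposure at a number that cannot be expressed in radicals. For tables of those dimensions, no formula built from rational constants, arithmetic, radicals, maxima and minima gives either sharp bound.

The constructions also determine the difficulty of testing the model. The class $\exists\mathbb R$, which contains NP, consists of the problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients.

**Theorem 4.** *For either form of the third table, deciding whether three rational tables of arbitrary dimensions admit a compatible model is $\exists\mathbb R$-complete. This remains true if $B$ is required to be binary, or if $C$ is required to be binary.*

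The constructed tables contain zeros and satisfy exact equalities. For a binary outcome, irregular identified sets also occur without these features.

**Theorem 5.** *Let $S\subseteq[-1,1]$ be non-empty and compact, and let $\epsilon>0$. For binary $C$ and suitable $|A|$ and $|B|$, there is a non-empty open set of strictly positive tables $(\theta,\gamma,\rho)$ whose identified sets for $\alpha$ are all within Hausdorff distance $\epsilon$ of $S$.*

Both theorems are proved in Appendix E.

## 6 Conclusion and Discussion

A third pairwise table can be worth much more than the convex hull method indicates. In the two trials it is as informative as trivariate data, and in Example 2 it identifies an effect whose sign the hull can leave open. For binary exposure and outcome, Theorem 1 extracts all the information about $\alpha$.

For larger tables, a pair of sharp bounds can conceal that a zero effect has been refuted, and exact analysis is as hard as solving polynomial systems. These difficulties require the instrument distribution to be undetermined. Reporting that distribution for the population in which exposure and outcome were measured restores a linear program.

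Theorems 3–5 concern tables of unrestricted size, and do not say how often gaps arise in practice. We have not determined the smallest dimensions at which gaps occur for a binary exposure, or for a joint third table.

## A Appendix: Proof of Theorem 1

Eq.(2) is necessary because $C=Y_b$ when $B=b$, and $Y_0+Y_1-1\le C\le Y_0+Y_1$.

Conversely, let $m\in\mathcal H$. Then $\max(0,m_0+m_1-1)\le w(m)\le\min(m_0,m_1)$, so $m$ and $w=w(m)$ define a law for $Y$. Consider kernels that expose a fraction $\theta_a$ of units. Exposing units in increasing or decreasing order of $Y_1-Y_0$ shows that their mean outcomes fill the interval

$$\big[\max(w,\ m_0-\theta_a,\ m_1-1+\theta_a),\ \ \min(m_0+m_1-w,\ m_0+\theta_a,\ m_1+1-\theta_a)\big].$$

This contains $\gamma_a$, so $l_a(m)\le u_a(m)$. The $t_a$ can be chosen separately. Hence $(\psi,m)$ arises from a compatible model exactly when

$$\psi\in\Psi,\qquad m\in\mathcal H,\qquad \sum_a\psi_al_a(m)\le g(\psi)\le\sum_a\psi_au_a(m). \tag{3}$$

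Write $m\preceq m'$ if $m_0\ge m_0'$ and $m_1\le m_1'$. The polygon $\mathcal H$ is closed under meets and joins in this order. Indeed, for incomparable points, the coordinate sum of the meet or join lies between the two original sums. It follows that $m^-\preceq m\preceq m^+$ throughout $\mathcal H$.

Both $m_1-w(m)$ and $w(m)-m_0$ are non-decreasing in this order, and hence so are $l_a$ and $u_a$. Thus Eq.(3) implies $\psi\in\Psi^*$.

Suppose that $\psi\in\Psi^*$ and that $m\in\mathcal H$ satisfies the right inequality of Eq.(3), as $m^+$ does. On the segment from $m^-$ to $m$, each of the two inequalities holds on a non-empty closed set. These sets cover the segment because $l_a\le u_a$, so they meet. Some $m'\preceq m$ therefore satisfies Eq.(3).

This proves the compatibility criterion. It also proves the lower endpoint, because an affine inequality in $\psi$ holds somewhere on $\Psi^*$ only if it holds at a vertex. The upper endpoint is symmetric.

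Finally, $w$ is concave, so $l_a$ is convex and $u_a$ is concave. The compact set defined by Eq.(3) thus projects onto $\Psi^*$ with non-empty convex fibres. A partition of it into two non-empty closed sets would project to such a partition of the convex set $\Psi^*$. It is therefore connected, and its image under $\alpha$ is an interval. ∎

## B Appendix: Systems of Equations

We use a standard normal form.

**Lemma 2.** *Every compact set $T$ that is semialgebraic over $\mathbb Q$ is a rational affine image of a compact set $V\subset(0,\infty)^n$, where $V$ is the real solution set of finitely many rational affine equations and equations $x_k=x_ix_j$.*

*Proof.* Over any real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2). Applying this over the real algebraic numbers and transferring to $\mathbb R$ gives $T=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$, with algebraic coefficients.

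Replace each coefficient by a variable $y$. Impose its minimal polynomial and $(y-q)(q'-y)=z^2$, where $[q,q']$ is a rational isolating interval and $z$ is new. Let the integer $Q$ bound all $|f_{ij}|$ on $T$. With further new variables, impose

$$z_{ij}^2+\tilde z_{ij}^2=Q,\qquad \prod_i\sum_j(f_{ij}-z_{ij}^2)^2=0 .$$

The solution set is compact and projects onto $T$. Translate it by an integer vector into the positive orthant. Then introduce variables for the monomials, one multiplication at a time. ∎

Introduce a homogenising variable $x_0$, equal to 1 on $V$. Every equation can be written as $r(x)=r'(x)$, where each side is a rational linear form divided by a single variable. For example, a product becomes $x_k/x_i=x_j/x_0$.

For each $j\ge1$ we add the trivial equations $x_j/x_0=x_j/x_0$ and $x_0/x_j=x_0/x_j$. They give the following property.

**(P)** If $x\ge0$, $x\ne0$, and every numerator vanishes when its denominator does, then all coordinates of $x$ are positive.

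Below we specify *nominal* tables and unnormalised weights as functions of $x$. We write $\zeta(c,b)$ for an entry of an arm's table. Unspecified entries are zero.

## C Appendix: Proof of Theorem 3(i)

Apply Lemma 2 to $S$. Let $s(x)$ be the map onto $S$, written as a linear form over $x_0$, and let $M$ be the number of equations, including the trivial ones. Choose positive rationals $\kappa$ and $\varepsilon$ such that $K=\frac12-(7M+1)\kappa>0$ and, on $V$,

$$|s|\le K-\kappa/2,\qquad \varepsilon|r|,\ \varepsilon|r'|\le\kappa/4\quad\text{for every equation.}$$

**The tables.** The outcome has two *default* values $o_0,o_1$. Its other values are *marked*. We specify each table on the marked values and complete it by

$$\zeta(o_b,b)=\tfrac12-\sum_{c\text{ marked}}\zeta(c,1-b),\qquad \zeta(o_b,1-b)=0. \tag{4}$$

A *gate* of size $k$ and target $t$ is an arm that uses four marked values $v,e,f_0,f_1$, with

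$$\zeta(v,1)=\zeta(e,0)=t,\qquad \zeta(v,0)=\zeta(e,1)=k-t,\qquad \zeta(f_0,0)=\zeta(f_1,1)=\kappa .$$

Its margins do not depend on $t$. Different gates use different marked values, except as stated in the following list of arms.

- For each equation and each sign $\sigma=\pm1$, take two gates of size $\kappa$ that share their value $v$. Their targets are $\kappa/2+\sigma\varepsilon r$ and $\kappa/2+\sigma\varepsilon r'$. Their weights are the denominators of $r$ and $r'$.
- Take an output gate of size $K$, target $(K+s)/2$ and weight $x_0$. Its value $v$ is the outcome $C=1$.
- Take a null arm with no marked mass and weight $x_0$.

Call the marked cells used by gates *active*. There are $10M+3$ at each level. The weighted gate mass in an active cell $z$ is a linear form $\sum_i\lambda_{zi}x_i$. Choose an integer $N>\max|\lambda_{zi}|$. Let $n_i$ count the arms above that have weight $x_i$, and put $W_i=W-n_i/2$ for a large integer $W$.

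For $i=0,\dots,n$ and $b=0,1$, add a *control* arm $(i,b)$ of weight $W_ix_i$. It has entry $(N-\lambda_{zi})/W_i$ in each active cell $z$ at level $b$, and no other marked mass. Take $W$ large enough that these entries lie in $(0,\kappa/4]$. Eq.(4) then gives positive entries $\zeta(o_b,b)$.

Each active cell now has mass $N\sum x_i$, and the total weight is $2W\sum x_i$. Together with Eq.(4), this specifies a rational table $\phi$ that does not depend on $x$. Neither do $\theta$ and $\gamma$.

For marked $c$, let $q_b(c)$ be the largest nominal value of $\zeta(c,b)$ among the gates. A pair of gates with targets $t,t'$ contributes $4\kappa-\min(t,t')$ to $\sum_cq_1(c)$, and $3\kappa+\max(t,t')$ to $\sum_cq_0(c)$. Summing over both signs gives $7\kappa+\varepsilon|r-r'|$ in each case. The output gate contributes $K+\kappa$. Hence

$$\sum_{c\text{ marked}}q_b(c)=\tfrac12+\varepsilon\sum_{\text{equations}}|r-r'|,\qquad b=0,1. \tag{5}$$

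**Every point of $S$ is attained.** Let $x\in V$. By Eq.(5), we can define a law for $(Y_0,Y_1)$ that gives probability $q_1(c)$ to $(o_0,c)$ and $q_0(c)$ to $(c,o_1)$, for marked $c$.

On active cells $q_b(c)\ge\kappa/4$. Thus every arm, including the controls, has $\zeta(c,b)\le q_b(c)$ for marked $c$. In a given arm, send a unit with marked response $Y_b=c$ to level $b$ with probability $\zeta(c,b)/q_b(c)$, and otherwise to the other level. This realises the nominal table. With the nominal weights, normalised, the model is compatible and has $\alpha=q_1(1)-q_0(1)=s(x)$.

**No other point is attained.** It suffices to consider models compatible with the conditional table derived from $\phi$. In such a model, the active cells at level 1 have a common mass $\mu$. We have $\mu>0$, since $\theta_{1a}>0$ in every arm.

In arms of positive weight, the outcomes $o_b$ and $f_b$ occur only at level $b$. In control $(i,b)$, the probability of level $1-b$ equals that of outcome $o_{1-b}$. So a control of positive weight has its nominal table.

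Define $x_i=\psi_{(i,1)}/W_i$ and $D=\mu-N\sum x_i$. The actual gate mass in each active cell at level 1 is its nominal mass plus $D$. If gate $a$ has nominal weight $x_{i(a)}$, its cell $(f_1,1)$ gives

$$\kappa\psi_a=\kappa x_{i(a)}+D. \tag{6}$$

In a gate of size $k$ and positive weight, the margins force $\zeta(v,1)+\zeta(e,1)=k$. For a pair of gates $a,a'$, summing over the shared cell $(v,1)$ and the two cells $(e,1)$ therefore gives

$$\kappa(\psi_a+\psi_{a'})=\kappa(x_{i(a)}+x_{i(a')})+3D.$$

Comparison with Eq.(6) shows that $D=0$. Thus $x\ne0$, and each gate has its nominal weight and its nominal mass in $(e,1)$. If a denominator is zero, that mass is zero, so the numerator is zero too. By (P), all $x_i$ are positive. The entry $\zeta(e,1)$ and the margins now force each gate to have its nominal table.

It follows that $P(Y_b=c)\ge q_b(c)$ for marked $c$. The null arm has only default outcomes and gives probability $1/2$ to each level, so $P(Y_b\text{ is marked})\le1/2$. By Eq.(5), every equation holds and $P(Y_b=c)=q_b(c)$. Hence $x/x_0\in V$ and $\alpha=s(x)\in S$. ∎

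## D Appendix: Proof of Theorem 3(ii)

Choose a rational $0<\delta\le1/10$ with $S\subseteq[3\delta,1-3\delta]^d$. Put

$$h=(1-\delta)/2,\qquad \tau(y)=\min\{y,\ (1+\delta+y)/4\}.$$

The function $\tau$ is strictly increasing, and $\tau(y)\le h$ for $y\le1-3\delta$.

Apply Lemma 2 to the image of $S$ under $m\mapsto(\tau(1-m_b),\tau(m_b))_{b<d}$. Call the coordinates of the resulting affine map $t_{b0},t_{b1}$, written as linear forms over $x_0$. These are the targets of the *main levels* $0,\dots,d-1$.

For each equation and each sign $\sigma$, add a main level $b$ with targets

$$t_{b1}=\tau(\tfrac12)+\sigma\varepsilon r,\qquad t_{b0}=\tau(\tfrac12)-\sigma\varepsilon r',$$

where $\varepsilon>0$ is rational and $\varepsilon|r|,\varepsilon|r'|\le1/40$ on $V$. For $x\in V$, associate with this level the number $m_b=\frac12+4\sigma\varepsilon r\in[0.4,0.6]$. On that interval $\tau(y)=(1+\delta+y)/4$. So for $x\in V$, every main level satisfies

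$$t_{b1}=\tau(m_b),\qquad t_{b0}=\tau(1-m_b). \tag{7}$$

**The tables.** For each main level $b$ and each $c\in\{0,1\}$, introduce two new *side levels* $e_1,e_2$ and three *working arms*. Each working arm has its own new *tag level* $f$, and its weight is the denominator of $t=t_{bc}$. The arms are two gates and a cover:

$$
\begin{aligned}
\text{gate }j=1,2:\quad&\zeta(c,b)=\zeta(1-c,e_j)=t,\quad \zeta(1-c,b)=\zeta(c,e_j)=h-t,\quad \zeta(1,f)=\delta;\\
\text{cover}:\quad&\zeta(c,e_1)=\zeta(c,e_2)=h,\quad \zeta(c,f)=\delta .
\end{aligned}
$$

Their margins do not depend on $x$. Each gate has $2\gamma_{1a}-1=\delta$.

The *balance* at a level is its mass with $C=1$ minus its mass with $C=0$. At a main, side or tag level $v$, the working arms have nominal mass $\sum_i\nu_{vi}x_i$ and nominal balance $\sum_i\lambda_{vi}x_i$. Choose an integer $N>\max(\nu_{vi}+|\lambda_{vi}|)$.

Add *link levels* $\ell_0,\dots,\ell_n$ and two *spare levels*. For each $i$ and $c$, add a control arm $(i,c)$ whose outcome is always $c$. Its exposure probabilities are proportional to

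- $\{N-\nu_{vi}-(2c-1)\lambda_{vi}\}/2$ at each main, side or tag level $v$;
- 1 at $\ell_i$;
- $R$ at each spare level.

Its weight is $W_{ic}x_i$, where $W_{ic}$ is the sum of these numbers. Choose the integer $R$ so large that each control gives probability at most $\delta$ to the non-spare levels. Every nominal balance is now zero, so the conditional table is $\rho\equiv1/2$.

For the joint form only, add for each $i$ an arm with $B=\ell_i$, risk $1/2$ and weight $3\sum_jx_j-2x_i$. These arms have zero balance. The mass at every level is then a fixed multiple of $\sum_jx_j$, so $\phi$ does not depend on $x$.

**No point outside $S$ is attained.** Take a compatible model. Controls and covers have constant outcomes, so their tables are nominal. Put $x_i=\psi_{(i,1)}/W_{i1}$. Zero balance at $\ell_i$ gives $\psi_{(i,0)}=W_{i0}x_i$. The working arms must therefore have their nominal combined balance at every level.

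Let working arm $a$ have nominal weight $x_{i(a)}$. Its tag gives $\psi_a=x_{i(a)}$ if it is a cover. It gives $\psi_a\ge x_{i(a)}$ if it is a gate, since balance cannot exceed mass. Summing balances over all levels gives

$$\delta\sum_{\text{gates}}(\psi_a-x_{i(a)})=0.$$

So all working arms have their nominal weights. Also $x\ne0$: in the conditional form the weights would otherwise all vanish, and in the joint form the spare levels have positive mass.

At a side level, the cover's contribution is known, so the one gate using that level has its nominal mass and balance there. As in Appendix C, a zero denominator forces a zero numerator, and (P) gives $x>0$. The side level, the tag and the margins then determine each gate's table, which is nominal.

Fix $b,c$, and write $y=P(Y_b=c)$ and $t=t_{bc}$. The gates and the cover imply

$$t\le y,\qquad P(Y_b\ne c,\ Y_{e_j}=c)\le1-2t\quad(j=1,2),\qquad P(Y_{e_1}\ne c,\ Y_{e_2}\ne c)\le\delta .$$

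Adding the last three inequalities gives $1-y\le2-4t+\delta$. Therefore

$$t_{bc}\le\tau\{P(Y_b=c)\}. \tag{8}$$

At the two levels attached to an equation, Eq.(8) gives $t_{b0}+t_{b1}\le(3+2\delta)/4=2\tau(\frac12)$. Thus $\sigma(r-r')\le0$ for both signs, and $x/x_0\in V$. Let $m^*\in S$ be the corresponding point. By Eqs.(7) and (8), the actual risks satisfy $m_b\ge m_b^*$ and $1-m_b\ge1-m_b^*$ for $b<d$. They therefore equal $m^*$.

**Every point of $S$ is attained.** Given $x\in V$, draw the responses at the main levels independently, with the means $m_b$ of Eq.(7). Fix $b,c$, and put $y=P(Y_b=c)$ and $t=\tau(y)$.

Let a variable $J$ equal 0 on an event of probability $\delta$ inside $\{Y_b\ne c\}$. Elsewhere, let it be 1 or 2 according to a fair coin. Set $Y_{e_j}=c$ exactly when $J=j$. The cover sends a unit to $e_J$, or to its tag if $J=0$.

For gate $j$ we have

$$P(Y_{e_j}=c)=h,\qquad P(Y_b=c,\,Y_{e_j}\ne c)=\tfrac y2,\qquad P(Y_b\ne c,\,Y_{e_j}=c)=\tfrac{1-y-\delta}2.$$

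Apply Lemma 1 to its four cells at $b$ and $e_j$. The conditions for a single cell at $e_j$, and for two cells with the same outcome, hold because the demand is at most $h$ and the supply is at least $h$. The remaining conditions are

$$t\le y,\qquad h-t\le1-y,\qquad 2t\le\tfrac{1+y+\delta}2,\qquad 2(h-t)\le1-\tfrac y2 .$$

They follow from $t=\tau(y)\ge\max(y-\frac12,\,y/4)$. Send the unassigned mass $\delta$ to the tag. For each working arm, define the response at its tag to be the required outcome on the units sent there, and the opposite outcome elsewhere.

Let the responses at the link levels be independent fair coins. Let those at the spare levels be one further independent fair coin and its complement. At every level, each outcome now has probability at least $\delta$.

In control $a=(i,c)$, independently propose a non-spare level $v$ with probability $\theta_{va}/P(Y_v=c)$. These probabilities sum to at most 1. Accept the proposal if $Y_v=c$, and send all remaining units to the spare level whose response is $c$. This realises the control's table. The extra arms of the joint form are realised by setting $B=\ell_i$. The nominal weights, normalised, complete a compatible model. ∎

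## E Appendix: Complexity and Perturbation

**Proof of Theorem 4.** The array $\zeta$ of any model is a mixture of the arrays of deterministic models. By Carathéodory's theorem, $U$ needs at most $|A||B||C|+1$ values. Compatibility is thus the solvability of a polynomial-size system of polynomial equations and inequalities, and lies in $\exists\mathbb R$.

Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Express each range restriction as $(x-\frac12)(2-x)=(x'-2)^2$ with $x'$ new, and introduce variables for the products. This gives a system of the form in Lemma 2 whose solutions lie in $[1/4,8]^n$. On the solution set, the sides of all equations are bounded by an absolute constant.

Apply Appendix C with $s=0$, or Appendix D with $d=0$. The tables have polynomial size and bit length, and are computed in polynomial time. They are defined whether or not $V$ is empty, and the proofs show that they admit a compatible model exactly when it is not. ∎

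**Proof of Theorem 5.** Choose a finite rational set $S_0\subset(-1,1)$ within Hausdorff distance $\epsilon/2$ of $S$. Appendix D gives tables with $\rho\equiv1/2$ whose identified set for $\alpha$ is $S_0$. The space of models is compact and compatibility is a closed condition. Hence, on some open neighbourhood $\mathcal O$ of these tables, every compatible value of $\alpha$ is within $\epsilon/2$ of $S_0$.

For $s\in S_0$, take a compatible model with effect $s$, array $\zeta^s$ and positive weights $\psi^s$. Put

$$\bar\zeta^s=(1-\omega)\zeta^s+\frac{\omega}{2|B|}.$$

With weights $\psi^s$, these arrays give strictly positive tables $\mathcal D=(\bar\theta,\bar\gamma,\rho)$ that do not depend on $s$. Choose $0<\omega<\min(1,\epsilon/2)$ so small that $\mathcal D\in\mathcal O$.

Let $(\theta',\gamma',\rho')$ be close to $\mathcal D$. The quantities $\Delta'_a=\gamma'_{1a}-\sum_b\rho'_{1b}\theta'_{ba}$ take both signs among the controls, and are bounded away from zero there. Slightly raising one weight and renormalising gives $\psi'$ close to $\psi^s$ with $\sum\psi'_a\Delta'_a=0$.

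The proposed row sums $\psi'_a\gamma'_{1a}$ and column sums $\rho'_{1b}\sum_a\psi'_a\theta'_{ba}$ then have the same total. Small changes to one row and one column give the matrix $(\psi^s_a\bar\zeta^s_{1b.a})$ these sums. Divide row $a$ by $\psi'_a$ to define $\zeta'_{1b.a}$, and set $\zeta'_{0b.a}=\theta'_{ba}-\zeta'_{1b.a}$. The array $\zeta'$ reproduces the new tables and is close to $\bar\zeta^s$.

Write $\zeta'=(1-\omega)\zeta^s+\omega\xi$. For tables close enough to $\mathcal D$, each arm of $\xi$ is a probability table with entries at most $3/(4|B|)$. By Lemma 1, independent fair responses realise $\xi$. Indeed, one cell demands at most $3/8$ and has supply $1/2$, while two or more cells at distinct levels demand at most $3/4$ and have supply at least $3/4$.

Mixing this population with the original one gives a compatible model with effect $(1-\omega)s$. Since $S_0$ is finite, one neighbourhood of $\mathcal D$ inside $\mathcal O$ works for every $s$. ∎

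## References

Abrahamsen, M., Adamaszek, A. and Miltzow, T. (2022). The art gallery problem is $\exists\mathbb R$-complete. *Journal of the ACM* 69.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Dawid, A. P. (2003). Causal inference using influence diagrams: the problem of partial compliance. In *Highly Structured Stochastic Systems*. Oxford University Press.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17.

Dörfler, J., van der Zander, B., Bläser, M. and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. arXiv:2407.12528.

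Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119.

Lee, R. (2019). Identification and estimation of treatment effects with instrumental variables under data combination. Working paper, Northwestern University.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of UAI*.

Ramsahai, R. R. (2007). Causal bounds and instruments. *Proceedings of UAI*. Posted on arXiv in 2012.

Richardson, T. S. and Robins, J. M. (2014). ACE bounds; SEMs with equilibrium conditions. *Statistical Science* 29.

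Robins, J. M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*.

Song, Y., Guo, F. R., Chan, K. C. G. and Richardson, T. S. (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Trane, R. M. and Kang, H. (2022). Nonparametric bounds in two-sample summary-data Mendelian randomization: some cautionary tales for practice. *Statistics in Medicine* 41.

van der Zander, B., Bläser, M. and Liśkiewicz, M. (2023). The hardness of reasoning about probabilities and causality. *Proceedings of IJCAI*.
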